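\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,url}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ch}{\operatorname{ch}}

\title{Applying discharging to minimal lottery designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many tickets of size six are needed to guarantee two matches when six balls are drawn from $n$, for $71\leq n\leq 93$ and for all sufficiently large $n$. For $90$ balls the answer is $60$. More generally, for draws of any fixed size $p\geq 2$, we find the minimum when $14(p-1)\leq n\leq 18(p-1)+3$ and when $n$ is sufficiently large.
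\end{abstract}

\maketitle

\section{Introduction}

An \emph{$(n,k,p,t;j)$-lottery design} consists of a set $X$ of $n$ vertices and $j$ subsets of $X$ of size $k$, called blocks, such that every $p$-subset of $X$ has at least $t$ vertices in common with some block. If the vertices are balls and the blocks are tickets, the owner of the tickets is sure to match $t$ of the $p$ balls drawn. The least possible $j$ is written $L(n,k,p,t)$. We study the case $k=6$, $t=2$.

Bate and van Rees \cite{BR} treated $L(n,6,6,2)$ for $n\leq 54$. Cushing and Stewart \cite{CS} filled gaps in that argument and used constraint programming to reach $n=70$; their program returns $L(71,6,6,2)=38$ as a conjecture. For asymptotic results on lottery numbers, see \cite{HOS,FSZ,Sid}. We prove the following.

\begin{mainthm}
Let $p\geq 2$ and $q=p-1$.
\begin{enumerate}
\item If $n=14q+h$ with $0\leq h\leq 4q+3$, then
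\[
L(n,6,p,2)=7q+\left\lceil\frac{5h}{4}\right\rceil+
\begin{cases}0&\text{if $h$ is even and $h\leq 4q$,}\\ 1&\text{otherwise.}\end{cases}
\]
\item If $n$ is sufficiently large in terms of $p$, then
\[
L(n,6,p,2)=\min_{a_1+\dots+a_q=n}\ \sum_{i=1}^{q}\left\lceil\frac{a_i}{6}\left\lceil\frac{a_i-1}{5}\right\rceil\right\rceil,
\]
where the $a_i$ range over non-negative integers.
\end{enumerate}
\end{mainthm}

For $p=6$, part (1) confirms the conjectured value at $n=71$ and continues the table of \cite{CS} to $n=93$; see Table~\ref{values}. Part (2) leaves only finitely many $n$ undecided, though we give no explicit threshold.

The upper bounds come from the standard construction by disjoint covering designs. What is new is the matching lower bounds. They should be compared with the general bound of \cite[Thm.~1]{FSZ}, which for $k=6$ reads as follows.

\begin{thm}[F\"uredi--Sz\'ekely--Zubor]\label{fsz}
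With $q=p-1$,
\[
L(n,6,p,2)\geq\frac16\min_{a_1+\dots+a_q=n}\ \sum_{i=1}^q a_i\left\lceil\frac{a_i-1}{5}\right\rceil.
\]
\end{thm}

At $n=90$ and $p=6$ this gives $52$, whereas the true value is $60$. For large $n$, it combines with a theorem of Caro and Yuster \cite{CY} to determine $L(n,6,p,2)$ up to an additive constant. Part (2) removes that constant by showing that each summand must be rounded separately.

\begin{cor}
In both ranges of the Main Theorem, some lottery design of minimum size is a disjoint union of $p-1$ covering designs.
\end{cor}

\subsection*{The discharging argument}
For part (1), we give a vertex lying in $d$ blocks the weight $15-2d$. The Fano plane and the affine plane of order $3$, with every point doubled, then both have total weight $126$. We move all the weight of a design onto an independent set, which has at most $q$ members, so that none receives more than $126$. A member receiving nearly this much has a closed neighbourhood of size $14$ or $18$, and this allows an induction on $q$.

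Localising around an independent set is the approach of \cite{BR,CS}, and our private neighbours are a variant of the toes used there. The underlying count is also that of Fajtlowicz's bound on the independence number \cite{Faj}. When all degrees are $3$, the inequality we obtain is $n\leq 14q$, which also follows from F\"uredi's theorem on fractional matchings \cite{Fur}. One local estimate uses Horsley's extension \cite{Hor} of Bose's proof of Fisher's inequality. Our arguments need no computer, but they do use the known covering numbers in Table~\ref{cov}.

\begin{rmk}
The Italian SuperEnalotto draws six main numbers from $90$ and pays a prize for two matches. Thus $60$ tickets can guarantee two matches in that lottery, and $59$ cannot.
\end{rmk}

\section{Definitions and notation}

Since we shall delete vertices, we allow short blocks. A \emph{hypergraph} $H=(X,\B)$ will mean a finite set $X$ with a finite family $\B$ of subsets of size \emph{at most six}. Blocks may be repeated or empty. To \emph{delete} a set of vertices is to remove it from $X$ and from every block; the degrees of the other vertices do not change.

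The \emph{degree} $d(x)$ counts the blocks containing $x$, and $\lambda(x,y)$ counts those containing both $x$ and $y$. Distinct vertices are \emph{adjacent} if $\lambda(x,y)\geq1$. We write $N[x]$ for the set consisting of $x$ and its neighbours, and $N[S]=\bigcup_{x\in S}N[x]$. A \emph{clique} is a set of pairwise adjacent vertices. An \emph{independent set} contains no adjacent pair, and $\alpha(H)$ is the largest size of one. If all blocks have size six, then $H$ is a lottery design with $t=2$ and $p=q+1$ exactly when $\alpha(H)\leq q$.

For $Y\subseteq X$, let $e(x,Y)$ be the sum of $\lambda(x,y)-1$ over the neighbours $y$ of $x$ in $Y$. The \emph{excess} of $x$ is $e(x)=e(x,X)$. This is the usual meaning of the word for coverings, and differs from that in \cite{CS}. We have
\begin{equation}\label{nbhd}
|N[x]|+e(x)\leq 5d(x)+1,
\end{equation}
with equality precisely when every block through $x$ has size six.

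Finally, the \emph{weight} of $x$ is $w(x)=15-2d(x)$, and $w(Y)=\sum_{y\in Y}w(y)$.

\section{Preliminaries}

\subsection{Upper bounds and covering numbers}
Write $C(a)=C(a,6,2)$ for the least number of $6$-subsets of an $a$-set which cover all its pairs. A disjoint union of $q$ such coverings has independence number $q$. Hence, as in \cite[Lem.~3.1]{CS},
\begin{equation}\label{upper}
L(a_1+\dots+a_q,6,q+1,2)\leq C(a_1)+\dots+C(a_q)\qquad(a_i\geq6).
\end{equation}

We use three known facts about $C(a)$. First, the values in Table~\ref{cov} are exact; see \cite{Gor} and \cite[\S3.1]{CS}. Second, $C(a)\geq\lceil 6a/7\rceil$ for $23\leq a\leq26$, by \cite[Thm.~1]{Hor}. Third, by \cite{CY},
\begin{equation}\label{cy}
C(a)=\left\lceil\frac a6\left\lceil\frac{a-1}5\right\rceil\right\rceil\quad\text{for all sufficiently large }a.
\end{equation}

\begin{table}[ht]
\small
\setlength{\tabcolsep}{4pt}
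\begin{tabular}{c|*{15}{c}}
$a$&8&9&10&11&12&13&14&15&16&17&18&19&20&21&22\\\hline
$C(a)$&3&3&4&6&6&7&7&10&10&12&12&15&16&17&19\\
$4C(a)-5a+42$&14&9&8&11&6&5&0&7&2&5&0&7&6&5&8
\end{tabular}
\medskip
\caption{Small covering numbers}\label{cov}
\end{table}

\begin{lemma}\label{base}
If $a\geq8$ and $4C(a)-5a+42\leq3$, then $a\in\{14,16,18\}$.
\end{lemma}
\begin{proof}
For $a\leq22$ use the table. For $a=23,24,25,26$, Horsley's bound makes the expression at least $7,6,5,4$ respectively. For $27\leq a\leq38$, every vertex of a covering has degree at least $6$, so $C(a)\geq a$ and the expression is at least $42-a\geq4$. For $a\geq39$ we have $C(a)\geq a(a-1)/30>5a/4$.
\end{proof}

\subsection{Reductions}
Vertices of small degree have light neighbourhoods, as the first lemma shows. We use the fact that pairwise intersecting edges of a loopless multigraph form a star or lie on three vertices.

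\begin{lemma}\label{low}
If some vertex has degree at most $2$, there is a non-empty independent set $S$ with $w(N[S])\leq126|S|-10$.
\end{lemma}
\begin{proof}
Let $x$ have minimum degree. If $d(x)\leq1$, then $w(N[x])\leq78$. So let $d(x)=2$; all weights are now at most $11$. If two vertices of degree $2$ are non-adjacent, they form a set $S$ with $w(N[S])\leq22\cdot11=242$. If there are at most eight vertices of degree $2$, then $w(N[x])\leq8\cdot11+3\cdot9=115$.

Otherwise, regard the vertices of degree $2$ as edges of a multigraph on $\B$. There are at least nine, they intersect pairwise, and they do not form a star. So two of them are parallel. Either one, say $y$, has $|N[y]|\leq10$ and $w(N[y])\leq110$.
\end{proof}

\begin{defin}
Let $x$ have degree $d\in\{3,4\}$, with $|N[x]|=4d+2$. Call $x$ \emph{detachable} if at least $4d$ vertices of $N[x]$ have degree $d$ and are adjacent to all other vertices of $N[x]$. Call $x$ \emph{marginal} if it is not detachable, but lies in a clique of $4d+1$ vertices of degree $d$.
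\end{defin}

\begin{lemma}\label{detach}
Suppose $H$ has $j$ blocks and a detachable vertex $x$ of degree $d$. Put $c=7$ if $d=3$, and $c=12$ if $d=4$. Then there is a hypergraph on $X\setminus N[x]$ with at most $j-c$ blocks and independence number at most $\alpha(H)-1$.
\end{lemma}
\begin{proof}
Let $K$ be the set of at least $4d$ vertices in the definition, and suppose $\beta$ blocks meet $K$. Each of these contains at least $4d+2-5(d-1)\geq3$ vertices of $N[x]$. Each vertex of $N[x]$ lies in at least $d$ of them; for a vertex outside $K$ this holds because $|K|>5(d-1)$. As $d(4d+2)=6c$, deleting $N[x]$ turns these blocks into sets of size at most $3$ and total size at most $6(\beta-c)$.

Discard those of size at most $1$. Merge the triples two at a time and the pairs three at a time, each merger accounting for size $6$. At most one triple and two pairs remain, and they fit in one block unless their total size is $7$, when they fit in two. We have therefore used at most $\beta-c$ blocks.

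No adjacency in $X\setminus N[x]$ has been lost. So adding $x$ to an independent set of the new hypergraph gives an independent set of $H$.
\end{proof}

\subsection{Cores and excess}
The next lemmas limit the size of a clique whose vertices have small degree and small excess.

\begin{defin}
A \emph{$(d,e)$-core} is a pair $(K,T)$ of disjoint vertex sets, with $K\neq\emptyset$, such that:
\begin{itemize}
\item each vertex of $K$ has degree $d$ and excess at most $e$, and is adjacent to all other vertices of $K\cup T$;
\item each vertex of $T$ has degree $d+1$;
\item if $d\geq4$, then $T$ is a clique.
\end{itemize}
\end{defin}

Given a core, put $\kappa=|K|$ and $\tau=|T|$. Let $\C$ be the family of blocks meeting $K$, put $\beta=|\C|$, and let $d'(y)$ count the blocks of $\C$ through $y$. For a block $B$ write $a_B=|B\cap K|$.

\begin{lemma}\label{count}
In a $(d,e)$-core, fix $B\in\C$ and put $A=B\cap K$ and $a=|A|$. For $C\in\C\setminus\{B\}$ let $i_C=|C\cap A|$, and set
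$\sigma=\sigma(B)=\sum_{i_C\geq2}(i_C-1)$.
\begin{enumerate}
\item We have $2\sigma\leq\sum_{y\in A}e(y,A)\leq ea$. The first inequality is strict if some $i_C\geq3$.
\item Exactly $\beta-1-(d-1)a+\sigma$ blocks of $\C$ miss $A$.
\item For every $Y\subseteq(K\cup T)\setminus B$,
\[
\sum_{i_C\geq2}(i_C-1)|C\cap Y|\ \geq\ \sum_{y\in Y}(a-d'(y))+\sum_{i_C=0}|C\cap Y|.
\]
The left side is at most $4\sigma$. If $Y\subseteq K$ and $B$ maximises $a_B$, it is at most $(a-2)\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from $\sum_C i_C(i_C-1)=\sum_{y\in A}e(y,A)$, and part (2) from $\sum_C i_C=(d-1)a$. The blocks through $y\in Y$ cover $A$, so $\sum_{C\ni y}(i_C-1)\geq a-d'(y)$. Summing over $Y$ gives the inequality in (3). The last two bounds hold because $|C\cap Y|\leq6-i_C$, and $|C\cap Y|\leq a_C-i_C$ when $Y\subseteq K$.
\end{proof}

\begin{lemma}\label{e0}
Let $(K,T)$ be a $(d,0)$-core.
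\begin{enumerate}
\item If $d=3$ and $\kappa\geq5$, then $\kappa\leq7$ and $\tau\leq4(7-\kappa)$.
\item If $d=4$ and $\kappa\geq9$, then $\kappa\leq13$, and $\tau\leq10,7,4,3,0$ for $\kappa=9,10,11,12,13$ respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
No pair meeting $K$ lies in two blocks. If $K$ lies inside a block, we are in case (1) with $\kappa\in\{5,6\}$. A vertex of $T$ outside that block would need degree at least $5$, so $\tau\leq1$ and we are done.

Otherwise, given $B\in\C$, choose $y\in K\setminus B$. Distinct blocks join $y$ to the vertices of $B\cap K$, and if $B$ meets $T$ then $y$ needs a further block. So $a_B\leq d$, and $B$ misses $T$ when $a_B=d$.

For any $y\in K$ we have $\sum_{B\ni y}(d-a_B)=g$, where $g=d^2-d+1-\kappa$. If $\ell$ of these terms are non-zero, then $0\leq\ell\leq g$ and
\[
\tau\leq\sum_{B\ni y,\ a_B<d}(6-a_B)=g+(6-d)\ell.
\]
This proves (1), and also (2) when $\kappa\geq12$.

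It remains to rule out $\tau>3g-2$ when $d=4$ and $9\leq\kappa\leq11$. In that event $\ell=g$ for every $y$, so $a_B\in\{3,4\}$ for all $B\in\C$. The blocks of $\C$ through a vertex of $T$ then partition $K$ into triples. Hence $\kappa=9$, $\ell=g=4$ and $\tau\geq11$, and $\C$ induces the affine plane of order $3$ on $K$.

Each vertex of $T$ lies in the three blocks of one parallel class, which we call its colour. A colour occurs at most three times. Each vertex of $T$ also lies in two blocks outside $\C$, so we may regard $T$ as the edge set of a multigraph on $\B\setminus\C$ with maximum degree at most $6$. Since $T$ is a clique, disjoint edges have the same colour.

A pairwise intersecting family in this multigraph has at most nine edges. So there are disjoint edges $B_1B_2$ and $B_3B_4$. At least eight edges have a different colour from these, and they all join $\{B_1,B_2\}$ to $\{B_3,B_4\}$. Consider only these edges. We may suppose that $\mu\geq4$ of them are copies of $B_1B_3$ or $B_2B_4$. If both types occurred, all $\mu$ would have one colour; so we may suppose all are copies of $B_1B_3$. The degrees of $B_1$ and $B_3$ now allow at most $\mu+2(5-\mu)\leq6$ edges in all, a contradiction.
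\end{proof}

\begin{lemma}\label{e1}
Let $(K,T)$ be a $(d,1)$-core.
\begin{enumerate}
\item If $d=3$, then $\kappa\leq8$.
\item If $d=4$, then $\kappa\leq13$, and $\tau\leq8,6,3$ for $\kappa=11,12,13$ respectively.
\item If $d=5$, then $\kappa\leq21$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $B$ with $a=a_B$ as large as possible. Counting at one vertex of $K$, and applying Lemma~\ref{count} with $Y=K\setminus B$, we get
\begin{equation}\label{maxblock}
\kappa\leq d(a-1)+1,\qquad (a-d)(\kappa-a)\leq(a-2)\sigma,\qquad \sigma\leq\lfloor a/2\rfloor.
\end{equation}
This proves (3), and proves (1) unless $a=6$. In that case every other block contains at most two vertices of $B$, and at most three blocks contain two. A vertex of $K\setminus B$ must lie in all three. Two such vertices would have excess at least $2$, so $\kappa\leq7$.

Now let $d=4$ and suppose (2) fails. Then $\kappa\geq11$ and $2\kappa+\tau\geq28$. If $a=6$, Lemma~\ref{count}(3) gives $12\geq4\sigma\geq2(\kappa-6)+\tau\geq16$, which is false.

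If $a=5$, then \eqref{maxblock} forces $\kappa=11$ and $\sigma=2$, so $\tau\geq9$. Two disjoint pairs of $B\cap K$ each lie in a second block. Equality holds in \eqref{nbhd} at their vertices, so $\tau=9$ and $B$ has a sixth vertex $z\in T$. The only other pair of $B$ which can lie in a second block consists of $z$ and the fifth vertex of $B\cap K$. Thus at most three other blocks contain two vertices of $B$. Each of the $14$ vertices of $(K\cup T)\setminus B$ has degree at most $5$ and is adjacent to all of $B$, so it lies in one of those blocks. But they have room for only $12$.

Therefore $a\leq4$ and $\kappa\leq13$. Suppose some block $B$ has $|A|=4$, where $A=B\cap K$, and contains distinct $z,z'\in T$. With $\sigma=\sigma(B)$, the excesses of the vertices of $A$ give
\[
2\sigma+e(z,A)+e(z',A)\leq4.
\]
Each of the at least seven vertices of $K\setminus B$ lies in a block containing two vertices of $A\cup\{z\}$. Apart from $B$, there are $\sigma$ blocks containing two vertices of $A$, and at most $e(z,A)$ containing $z$ and a vertex of $A$. Hence $7\leq2\sigma+3e(z,A)$. Adding the same inequality for $z'$ gives $14\leq12$, a contradiction.

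It follows that $|B\cap T|\leq1+2(4-a_B)$ for every $B\in\C$. Sum this over the four blocks through a vertex of $K$, for which $\sum a_B\geq\kappa+3$. We obtain $\tau\leq4+2(13-\kappa)$, as required for $\kappa=11,12$. If $\kappa=13$, then all $a_B=4$ and $\beta=13$. Each block of $\C$ contains at most one vertex of $T$, and each vertex of $T$ needs at least four of them. So $\tau\leq3$, and (2) holds after all.
\end{proof}

For excess $2$ we need a rank argument. The next lemma is \cite[Lem.~6]{Hor} with $\lambda=1$; we recall the proof because our blocks may be short.

\begin{lemma}\label{fisher}
Let $Y$ be a clique. Suppose there are positive numbers $\theta_y$, for $y\in Y$, such that
\[
\sum_{z\in Y\setminus\{y\}}\theta_z(\lambda(y,z)-1)<\theta_y(d(y)-1)\quad\text{for all }y\in Y.
\]
Then at least $|Y|$ blocks meet $Y$.
\end{lemma}
\begin{proof}
The Gram matrix of the incidence vectors of the vertices of $Y$ is the sum of the all-ones matrix and a symmetric matrix $M$. By hypothesis, a diagonal conjugate of $M$ is strictly diagonally dominant with positive diagonal. So $M$ is positive definite, and the vectors are linearly independent.
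\end{proof}

\begin{lemma}\label{e2}
A $(4,2)$-core with $\kappa\geq14$ has $2\kappa+\tau\leq31$.
\end{lemma}
\begin{proof}
Suppose not. Passing to subsets of $K$ and $T$, we may assume that $(\kappa,\tau)$ is $(16,0)$, $(15,2)$ or $(14,4)$. Lemma~\ref{fisher}, with all $\theta_y=1$, gives $\beta\geq\kappa$.

We first show that some block has $a_B=6$. Assume all $a_B\leq5$. For $y\in K$,
\[
\sum_{B\ni y}(a_B-1)=\kappa-1+e(y,K)\geq13.
\]
So $a_B\geq2$ throughout $\C$, and every $y\in K$ lies in a block with $a_B=5$. For such a block, Lemma~\ref{count} with $Y=K\setminus B$ gives
\[
3\sigma\geq(\kappa-5)+2(\beta-16+\sigma)\geq5+2\sigma.
\]
Thus $\sigma\geq5$, and Lemma~\ref{count}(1) shows that $e(y,K)=2$ for every $y\in K$. The first displayed sum is then at least $15$, so $a_B\geq4$ throughout $\C$. This yields $4\kappa=\sum_B a_B>4\beta$, a contradiction.

Now let $B$ be any block with $a_B=6$, so that $\sigma\leq6$. Every block of $\C$ has at least $\kappa+\tau-15=17-\kappa$ vertices in $K\cup T$. Since $2(\kappa-6)+\tau=20$, Lemma~\ref{count} with $Y=(K\cup T)\setminus B$ gives
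\begin{equation}\label{six}
4\sigma\geq20+(17-\kappa)(\beta-19+\sigma).
\end{equation}

Suppose $\kappa=16$. Then \eqref{six} forces $\sigma=6$, so every vertex $y$ of a block with $a_B=6$ has $e(y,K)=2$. If a block met $K$ in a single vertex $y$, the other three blocks through $y$ would have $a_B=6$, and yet $e(y,K)=0$. So no such block exists, and the factor $17-\kappa$ in \eqref{six} can be replaced by $2$. This gives $24\geq26$, a contradiction.

If $\kappa=15$, then \eqref{six} reads $\sigma\geq\beta-9$. Hence $\beta=15$ and $\sigma=6$, and equality in \eqref{six} shows that $d'(z)=5$ for both $z\in T$. If $\kappa=14$, it reads $\sigma\geq3\beta-37$, so $\beta=14$ and $\sigma\geq5$.

In both cases $\beta=\kappa$. Fix $z\in T$ and consider the clique $K\cup\{z\}$ in the hypergraph $(X,\C)$. Take $\theta_y=1$ on $K$ and $1<\theta_z<3/2$. The inequality of Lemma~\ref{fisher} holds at every $y\in K$, so it must fail at $z$. Letting $\theta_z$ tend to $3/2$, we find
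\[
\tfrac32(d'(z)-1)\leq e(z,K)\leq5d'(z)-\kappa,
\]
where the second inequality counts the places in the blocks through $z$. Therefore $d'(z)\geq4$ and $e(z,K)\geq5$; moreover $e(z,K)\geq6$ if $d'(z)=5$.

For $\kappa=14$, the vertices of $K$ now have total excess at least $2\sigma+4\cdot5\geq30$. This exceeds the permitted $28$.

For $\kappa=15$, Lemma~\ref{count} shows that six other blocks meet $B$ in two vertices, none meets it in more, and two blocks of $\C$ miss it. By part (3) of that lemma with $Y=K\setminus B$, the six blocks have at least $18+2$ incidences with $K\setminus B$. So one of them, say $B'$, has $a_{B'}=6$, and hence $\sigma(B')=6$ as well. The ten vertices $y\in B\cup B'$ have $e(y,K)=2$ and so $e(y,T)=0$. The other five vertices of $K$ have total excess at most $10$, whereas $\sum_{z\in T}e(z,K)\geq12$. This is the final contradiction.
\end{proof}

\section{Proof of the main theorem}

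\subsection{Distributing the weight}

\begin{prop}\label{charge}
Suppose every vertex of $H$ has degree at least $3$. Then there are an independent set $J$ and numbers $\ch(x)$, for $x\in J$, with sum $w(X)$ and
\[
\ch(x)\leq\begin{cases}126&\text{if $x$ is detachable,}\\ 122.72&\text{if $x$ is marginal,}\\ 121.44&\text{otherwise.}\end{cases}
\]
\end{prop}
\begin{proof}
Among independent sets whose vertices have degree at most $5$, choose $I$ by the following criteria, in order of priority:
\begin{itemize}
\item[(I1)] the number of vertices of degree $3$ is largest;
\item[(I2)] $|I|$ is largest;
\item[(I3)] the number of vertices of degree $4$ is largest;
\item[(I4)] $\sum_{x\in I}|N[x]|$ is smallest.
\end{itemize}
Then $N[I]$ contains every vertex of degree at most $5$. By (I1), a vertex of degree $3$ outside $I$ has a neighbour of degree $3$ in $I$.

Fix $x\in I$ and write $d=d(x)$ and $m=|N[x]|$. Call a vertex $y$ \emph{private} to $x$ if $d(y)\leq5$ and $N[y]\cap I=\{x\}$; this includes $x$ itself. Replacing $x$ by such a $y$ preserves independence. So $d(y)\geq d$ by (I1) and (I3), and if $d(y)=d$ then $|N[y]|\geq m$ by (I4).

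Two vertices private to $x$ are adjacent if $d\geq4$ or if one of them has degree $3$, since otherwise replacing $x$ by both would improve $I$. Let $K$ and $T$ be the sets of vertices private to $x$ of degrees $d$ and $d+1$ respectively. By \eqref{nbhd},
\begin{equation}\label{iscore}
(K,T)\text{ is a }(d,\,5d+1-m)\text{-core}.
\end{equation}

\smallskip
\emph{The rules.} A vertex private to $x$ gives its whole weight to $x$. A vertex of $N[I]$ of degree at least $6$ gives its weight, which is at most $3$, to one neighbour in $I$. Every other $v\in N[I]$ has at least two neighbours in $I$, and acts as follows.
\begin{itemize}
\item If $d(v)=3$, it gives $5.72$ to a neighbour of degree $3$ in $I$, and $3.28$ to another neighbour in $I$.
\item If $d(v)=4$ and it has a neighbour of degree at most $4$ in $I$, it gives $3.72$ to one such neighbour, and $3.28$ to another neighbour in $I$.
\item Otherwise it divides its weight equally among its neighbours in $I$.
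\end{itemize}

Now start with $J=I$. While $N[J]\neq X$, choose $y\notin N[J]$ of least degree, give it the weight of $N[y]\setminus N[J]$, and add it to $J$. As $d(y)\geq6$, it receives at most $31\cdot3=93$: the amount is at most $36$ if $d(y)=7$, and negative if $d(y)\geq8$.

Let $\ch(x)$ be the total received by $x$. It remains to bound this for $x\in I$.

\smallskip
\emph{Degree $5$.} Suppose $x$ receives more than $3.28$ from some $v\notin K$. Then $v$ gives $3.5$, has degree $4$, and has exactly two neighbours $x,x'$ in $I$, both of degree $5$. If some $y\in K$ were not adjacent to $v$, replacing $x,x'$ by $y,v$ would contradict (I3). So $\kappa\leq20$, and $\ch(x)\leq5\cdot20+3.5\cdot6=121$.

Otherwise $\ch(x)\leq5\kappa+3.28(m-\kappa)$. This is at most $120$ if $m\leq24$. If $m\geq25$, then $\kappa\leq21$ by Lemma~\ref{e1}, and $\ch(x)\leq105+3.28\cdot5=121.4$.

\smallskip
\emph{Degrees $3$ and $4$.} Put $u=m-\kappa-\tau$. Each of the $u$ vertices of $N[x]\setminus(K\cup T)$ gives $x$ at most $5.72$ if $d=3$, and at most $3.72$ if $d=4$. In either case
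\begin{equation}\label{chbound}
\ch(x)\leq(13-2d)m+2\kappa-1.28u.
\end{equation}

If $m\leq4d+1$, the right side is at most $119$. If $m=4d+2$, it equals $126-2\tau-3.28u$, and it exceeds $121.44$ in only two situations. One is $u=0$ and $\tau\leq2$, when $x$ is detachable. The other is $u=1$ and $\tau=0$, when $x$ is detachable or marginal and $\ch(x)\leq122.72$.

For larger $m$, we combine \eqref{iscore} with the lemmas on cores. The table lists all possibilities and the resulting maximum of \eqref{chbound}. An entry $(\kappa;u_0)$ means that $u\geq u_0$ for that value of $\kappa$.
\begin{center}
\small
\begin{tabular}{c|c|c|l|c}
$d$&$m$&Lemma&Possibilities&Bound\\\hline
3&15&\ref{e1}&$\kappa\leq8$&121\\
3&16&\ref{e0}&$\kappa\leq4$, $(5;3)$, $(6;6)$, $(7;9)$&120\\
4&19&\ref{e2}&$\kappa\leq13$, $(14;2)$, $(15;3)$&121.16\\
4&20&\ref{e1}&$\kappa\leq10$, $(11;1)$, $(12;2)$, $(13;4)$&121.44\\
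4&21&\ref{e0}&$\kappa\leq8$, $(9;2)$, $(10;4)$, $(11;6)$, $(12;6)$, $(13;8)$&121.32
\end{tabular}
\end{center}
Every bound is at most $121.44$, which completes the proof.
\end{proof}

\begin{cor}\label{weight}
Let $H$ be a hypergraph with $\alpha(H)\leq q$.
\begin{enumerate}
\item We have $w(X)\leq126q$.
\item If $w(X)\geq126q-9$, then every vertex has degree at least $3$.
\item If $X$ is a clique and $w(X)\geq122$, then $|X|\in\{14,18\}$.
\end{enumerate}
\end{cor}
\begin{proof}
We prove (1) and (2) by induction on $|X|$. If all degrees are at least $3$, apply Proposition~\ref{charge}. Otherwise take $S$ from Lemma~\ref{low}. Deleting $N[S]$ leaves independence number at most $q-|S|$, so $w(X)\leq126q-10$ by induction.

In (3), all degrees are at least $3$ by (2). The set $J$ of Proposition~\ref{charge} consists of a single vertex $x$, which must be detachable or marginal, and $X=N[x]$.
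\end{proof}

\subsection{The range $14q\leq n\leq18q+3$}
Suppose $H$ has $n$ vertices and $j$ blocks, and $\alpha(H)\leq q$. Define
\[
\Delta=4j-5n+42q.
\]
The degrees sum to at most $6j$, so $w(X)\geq15n-12j=126q-3\Delta$. Thus Corollary~\ref{weight} gives $\Delta\geq0$. We can also say when $\Delta$ may be small.

\begin{prop}\label{stable}
If $q\geq1$ and $\Delta\leq3$, then $n$ is even and $n\leq18q$.
\end{prop}
\begin{proof}
We use induction on $q$. If $q=1$, then $X$ is a clique and $n\geq8$. Enlarging short blocks shows that $j\geq C(n)$, so Lemma~\ref{base} applies.

Let $q\geq2$. If there is a detachable vertex, Lemma~\ref{detach} lowers $q$ by one. It removes either $14$ vertices and at least $7$ blocks, or $18$ vertices and at least $12$ blocks. This does not increase $\Delta$, and the result follows by induction.

Suppose there is no detachable vertex; we derive a contradiction. As $w(X)\geq126q-9$, all degrees are at least $3$. Proposition~\ref{charge} gives $126q-9\leq122.72q$, so $q=2$. Since $w(X)\geq243>2\cdot121.44$, there is a marginal vertex $x$, of degree $d$ say.

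Write $N[x]=K\cup\{v\}$, where $K$ is a clique of $4d+1$ vertices of degree $d$. Then $w(K)\leq119$. As $x$ is not detachable, some $y\in K$ is not adjacent to $v$. Put $R=X\setminus K$ and $W=N[y]\setminus K$, so that $|W|\leq d\leq4$ by \eqref{nbhd}. Because $\alpha(H)\leq2$, both
\[
X\setminus N[x]=R\setminus\{v\}\quad\text{and}\quad X\setminus N[y]=R\setminus W
\]
are cliques.

Discard the blocks through $y$, delete $K$, and add the block $W\cup\{v\}$. Every adjacency within $R$ survives, and $v$ is now adjacent to all of $W$. So $R$ is a clique in the new hypergraph. No degree has increased, except that of $v$, which has increased by one. The new weight of $R$ is therefore at least
\[
252-3\Delta-119-2=131-3\Delta\geq122.
\]

By Corollary~\ref{weight}(3), $|R|\in\{14,18\}$. Hence $n=|K|+|R|\equiv3\pmod4$, and so $\Delta\equiv1\pmod4$. Thus $\Delta=1$, and the new weight of $R$ is at least $128$. This contradicts Corollary~\ref{weight}(1).
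\end{proof}

\begin{proof}[Proof of the Main Theorem, part (1)]
For $n=14q+h$ we have $\Delta=4(j-7q)-5h$. We know that $\Delta\geq0$, and Proposition~\ref{stable} gives $\Delta\geq4$ if $h$ is odd or $h>4q$. This is the required lower bound.

For the upper bound write $h=4s+r$ with $0\leq r\leq3$, and apply \eqref{upper}. If $s<q$, take $s$ parts of size $18$, one of size $14+r$, and the rest of size $14$. For $r=0,1,2,3$, the number of blocks exceeds $7q+5s$ by $0,3,3,5$ respectively. If $s=q$, take $q-1$ parts of size $18$ and one of size $18+r$. The number of blocks then exceeds $12q$ by $0,3,4,5$. These are the stated values.
\end{proof}

\subsection{Large $n$}
We need two classical results on a graph $G$ with $n$ vertices and no complete subgraph of order $q+1$.
\begin{itemize}
\item (Erd\H{o}s \cite{Erd}.) The vertices can be partitioned into sets $A_1,\dots,A_q$, possibly empty, so that each vertex of $A_i$ has degree at most $n-|A_i|$.
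\item (Andr\'asfai--Erd\H{o}s--S\'os \cite{AES}.) If $q\geq2$ and the minimum degree exceeds $\frac{3q-4}{3q-1}n$, then $G$ is $q$-colourable.
\end{itemize}

\begin{proof}[Proof of the Main Theorem, part (2)]
Fix $q$ and let $n$ be large. For $\mathbf a=(a_1,\dots,a_q)$ with sum $n$, write $a_i=5r_i+1-s_i$ with $0\leq s_i\leq4$. Put
\[
F(\mathbf a)=\sum a_ir_i,\qquad S(\mathbf a)=\sum\lceil a_ir_i/6\rceil,\qquad S=\min_{\mathbf a}S(\mathbf a).
\]
We must prove that $L(n,6,q+1,2)=S$. Note that $F(\mathbf a)\leq6S(\mathbf a)\leq F(\mathbf a)+5q$ and
\[
5F(\mathbf a)=\frac{n^2}q-n+\sum\Bigl(a_i-\frac nq\Bigr)^2+\sum s_ia_i.
\]

Let $s\in\{0,\dots,4\}$ be congruent to $q-n$ modulo $5$. Always $\sum s_i\equiv s\pmod5$. Taking the $r_i$ as equal as possible, we can arrange that $\sum s_i=s$ and $a_i=n/q+O(1)$. Hence $30S\leq n^2/q-n+sn/q+O(1)$. Comparing with the display gives first the estimate, and then the equality, in
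\begin{equation}\label{good}
F(\mathbf a)\leq6S\quad\Longrightarrow\quad a_i=n/q+O(\sqrt n)\ \text{ for all $i$, and }\sum s_i=s\leq4.
\end{equation}
In particular all parts of a minimiser of $S(\mathbf a)$ are large. So \eqref{upper} and \eqref{cy} give $L(n,6,q+1,2)\leq S$.

\smallskip
\emph{A partition into cliques.} Take a lottery design with $j\leq S$ blocks, all of size six. We show that $j\geq S$. Let $G$ be the graph of non-adjacent pairs. Erd\H{o}s's theorem gives a partition with $|N[v]|\geq a_i:=|A_i|$ for all $v\in A_i$. For any such partition, $d(v)\geq r_i$ on $A_i$, and so
\[
F(\mathbf a)\leq6j\leq6S\leq F(\mathbf a)+5q.
\]
(The first inequality recovers Theorem~\ref{fsz}.) Thus $d(v)\leq r_i+5q$ on $A_i$, and \eqref{good} gives $|N[v]|\leq n/q+O(\sqrt n)$ for every $v$.

Since $1/q<3/(3q-1)$, the graph $G$ is $q$-colourable; for $q=1$ this is trivial. We may therefore choose the $A_i$ to be cliques of the design, and the conclusion of \eqref{good} holds for this partition too.

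Call $v\in A_i$ \emph{ordinary} if $d(v)=r_i$, and let $b_i$ count the other vertices of $A_i$. An ordinary vertex of $A_i$ has at most $s_i$ neighbours outside $A_i$. As $\sum s_i<6$, no block contains ordinary vertices from two different parts.

\smallskip
\emph{Case 1: $b_i+s_i\leq5$ for every $i$.} Then $A_i$ has more than $5(r_i-1)$ ordinary vertices. So every vertex of $A_i$ lies in at least $r_i$ blocks containing an ordinary vertex of $A_i$. There are thus at least $\lceil a_ir_i/6\rceil$ such blocks, and $j\geq S(\mathbf a)\geq S$.

\smallskip
\emph{Case 2: $b_l\geq6-s_l$ for some $l$.} Put $\rho_i=2$ if $r_i\equiv2\pmod3$, and $\rho_i=0$ otherwise. Then $r_i(5r_i+1)+\rho_i$ is divisible by $6$. Let $Z=\{i:s_i>0\}$ and $z=|Z|\leq4$.

We claim that $b_i\geq\rho_i$ for $i\notin Z$. Indeed, if $b_i\leq1$, the blocks through ordinary vertices of $A_i$ lie in $A_i$ and cover each of its pairs exactly once. There are $a_ir_i/6$ of them, so $\rho_i=0$.

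If $l\notin Z$, then $b_l\geq\rho_l+4$. If $l\in Z$, then $s_l\leq5-z$ and so $b_l\geq z+1$. Either way,
\begin{equation}\label{surplus}
6j\geq F(\mathbf a)+\sum_i b_i\geq F(\mathbf a)+\sum_{i\notin Z}\rho_i+\min(4,z+1).
\end{equation}
If $z=0$, this gives $j\geq S(\mathbf a)$.

Otherwise, number the parts so that $1\in Z$ and $r_1\geq r_i$ for all $i\in Z$. Define $\mathbf a'$ by keeping the $r_i$ and setting $s_1'=s$ and $s_i'=0$ for $i\neq1$. Then
\[
6S(\mathbf a')\leq F(\mathbf a)-\gamma+\sum_{i\neq1}\rho_i+5,\qquad\text{where }\gamma=\sum_{i\in Z}(r_1-r_i)s_i\geq0.
\]
By \eqref{surplus}, we have $6j\geq6S(\mathbf a')-5$, and hence $j\geq S$, provided that
\[
\gamma+\min(4,z+1)\geq\sum_{i\in Z\setminus\{1\}}\rho_i.
\]

The right side is at most $2(z-1)$. So this condition can fail only if $z=4$, all three terms on the right equal $2$, and $\gamma\leq1$. In that event the four $r_i$ with $i\in Z$ have a common value $r\equiv2\pmod3$. Form $\mathbf a''$ by changing their values of $s_i$ from $(1,1,1,1)$ to $(2,2,0,0)$. This preserves $F$, and $6$ divides $r(5r-1)$. Therefore
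\[
6S(\mathbf a'')=F(\mathbf a)+\sum_{i\notin Z}\rho_i+4\leq6j
\]
by \eqref{surplus}, and again $j\geq S$.
\end{proof}

\section{Configurations for minimal lottery designs}

Table~\ref{values} records part (1) of the Main Theorem for $p=6$. Each entry gives the orders of five coverings from Table~\ref{cov} whose disjoint union is a design of minimum size. Exponents denote repetition.

\begin{table}[ht]
\begin{tabular}{|c|c|l||c|c|l|}\hline
$n$&$L(n,6,6,2)$&Orders&$n$&$L(n,6,6,2)$&Orders\\\hline
70&35&$14^5$&82&50&$14^2,18^3$\\
71&38&$14^4,15$&83&53&$14,15,18^3$\\
72&38&$14^4,16$&84&53&$14,16,18^3$\\
73&40&$14^4,17$&85&55&$14,17,18^3$\\
74&40&$14^4,18$&86&55&$14,18^4$\\
75&43&$14^3,15,18$&87&58&$15,18^4$\\
76&43&$14^3,16,18$&88&58&$16,18^4$\\
77&45&$14^3,17,18$&89&60&$17,18^4$\\
78&45&$14^3,18^2$&90&60&$18^5$\\
79&48&$14^2,15,18^2$&91&63&$18^4,19$\\
80&48&$14^2,16,18^2$&92&64&$18^4,20$\\
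81&50&$14^2,17,18^2$&93&65&$18^4,21$\\\hline
\end{tabular}
\medskip
\caption{Lottery numbers for $70\leq n\leq93$. The value at $n=70$ is due to \cite{CS}.}\label{values}
\end{table}

The $60$ tickets for $n=90$ are easily described. Split the balls into five groups of $18$, and arrange each group as nine pairs in the cells of a $3\times3$ grid. Each grid supplies twelve tickets: its three rows, its three columns, and the six sets of three cells lying in distinct rows and columns. Any draw of six balls has two balls in one grid, and one of its twelve tickets contains both.

\section{Conclusion}

Together with \cite{CS}, the Main Theorem determines $L(n,6,6,2)$ for $n\leq93$ and for all sufficiently large $n$. We do not settle the intervening range. At $n=94$, Proposition~\ref{stable} and the orders $18^4,22$ give $66\leq L(94,6,6,2)\leq67$. Our weights were chosen to balance the coverings of orders $14$ and $18$. A natural next step is to balance the covering of order $18$ against the projective plane of order $5$, which would require sharper estimates for cores of degree $5$.

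\end{document}
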